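# Stable estimation of weighted Gaussian kernel operators takes $2^d$ derivative paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A score operator can be estimated by evaluating it along one derivative path and fitting a weighted sum of kernels. We determine how many paths this approach needs. The kernel is the Gaussian kernel, or its periodization, on a $d$-dimensional cube. The operator lies within $\delta=n^{-\alpha}$ of a weighted kernel operator of total absolute weight at most one. Its values along a fixed number of paths are observed exactly at $n$ random points whose density is bounded below. We prove that the minimax error in operator norm is within a power of $\log n$ of $\delta$ if and only if at least $2^d$ paths are used. The lower bound covers adaptive and randomized paths. For one path and $\delta=n^{-1/2}$, the error is $n^{-1/4+o(1)}$ for the periodic kernel and $n^{-1/2}2^{(1/2+o(1))\log n/\log\log n}$ for the ordinary kernel. For the periodic kernel, we also find the exponent for every intermediate number of paths, up to $O(\log d/d)$.

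## 1 Introduction

In a semiparametric model, a criterion $m(Z,\theta,\eta)$ depends on a vector $\theta$ and on a nuisance function $\eta$. Differentiation along a path $f$ defines the *score operator*
$$B[f]=\frac{\partial}{\partial s}m(\cdot,\theta,\eta+sf)\Big|_{s=0}.$$
The efficient score is built from the projection onto the closed range of $B$, which rarely has a closed form.

Imaizumi [6] proposes to learn $B$ in a reproducing kernel Hilbert space (RKHS). One path $f$ is chosen, the values $B[f](Z_i)$ are computed at the $n$ observations, and the weights in
$$B[f]\approx\sum_{i=1}^n w_if(Z_i)k(Z_i,\cdot)\tag{1}$$
are fitted to them. The same weights are then used for every other path. Lemma 1 of [6] states that the error in operator norm is $O(n^{-1/2})$. Its proof allows a remainder of that order in (1), and the kernel given as an example is the Gaussian one.

We ask how accurately an operator can be learned from finitely many paths when such a representation holds up to a remainder $\delta$. If there is no remainder, one path gives an error smaller than every power of $n$. If $\delta=n^{-1/2}$, no estimator based on one path attains the root-$n$ rate uniformly. Attaining it up to logarithms takes exactly $2^d$ paths in dimension $d$.

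The closest earlier work concerns recovery of matrices from matrix-vector products. Halikias and Townsend [5] give a parameter-counting lower bound for exact recovery in a linear family, and recover a Hankel matrix from two products. Their count suggests the number $2^d$ for $d$-level Hankel matrices. It does not settle our problem, because a weighted Gaussian kernel operator is determined by the image of a single function. The obstruction here is instability.

Approximate structure is treated by Amsel et al. [1]. They compete with the best member of any $N$-dimensional linear family, in Frobenius norm, with about $\sqrt N$ products. Families given by row subspaces and by sparsity are studied in [3] and [8]. In our problem the dimension needed for accuracy $\delta$ grows with $n$, so [1] gives a growing number of paths. We obtain a constant number, in operator norm, and show that it cannot be lowered by one.

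Several of our tools are classical. The operators (1) are Hankel forms on Fock space, whose norms were studied in [7]. Identifying operators by comb-shaped inputs goes back to Kailath; see [9]. The zero of a theta function that we must handle is familiar from Gabor analysis at critical density [4]. We treat adaptivity by a Gaussian prior, as in information-based complexity [12], and use random coverings in the manner of [10].

Section 2 formulates the problem. Section 3 contains the estimator and the theorems. Section 4 tabulates the rates, and Section 5 concludes. The lemmas and theorems are proved in the Appendix.

## 2 Weighted kernel operators and their estimation

### 2.1 Weighted kernel operators

The following conditions hold throughout.

**Assumption 1.**

*i. Design.* $Z_1,\dots,Z_n$ are i.i.d. on $\mathcal Z=[-\pi,\pi]^d$, with a density bounded away from zero.

*ii. Kernel.* The kernel $k$ is one of
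$$k_G(z,z')=e^{-|z-z'|^2/2},\qquad k_P(z,z')=\sum_{j\in\mathbb Z^d}e^{-|j|^2/2}e^{\mathrm ij\cdot(z-z')}.$$

*iii. Remainder.* $\delta=n^{-\alpha}$ for a fixed $\alpha>0$.

By Poisson summation, $k_P$ is a constant multiple of the periodization of $k_G$. Both kernels meet the kernel condition of [6].

Let $\mathcal H$ be the real RKHS of $k$, and put $k_z=k(z,\cdot)$. For a signed measure $\mu$ on $\mathcal Z$, with total variation $\|\mu\|$, define
$$B_\mu[f]=\int f(z)k_z\,d\mu(z),\qquad\text{so that}\qquad\langle B_\mu f,g\rangle=\int fg\,d\mu .$$
The right side of (1) corresponds to a measure on the sample. Our class of operators is
$$\mathcal B(\delta)=\{B\text{ compact on }\mathcal H:\ \|B-B_\mu\|_{op}\le\delta\text{ for some }\mu\text{ with }\|\mu\|\le1\}.$$

#### 2.1.1 Examples

**Preliminary estimates.** Suppose that the score operator equals some $B_\mu$, $\|\mu\|\le 1$, at the true parameter and is Lipschitz in the parameter. The operator at a preliminary estimate then belongs to $\mathcal B(\delta)$, with $\delta$ proportional to the error of that estimate.

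**Partially linear model.** For $m=(Y-X_1\theta-\eta(X_2))^2/2$, the expected second derivative along paths $f$ and $g$ is $E[f(X_2)g(X_2)]$. The nuisance Hessian is therefore $B_\mu$, where $\mu$ is the law of $X_2$.

### 2.2 Estimation and its risk

A *$q$-path estimator* sees the sample and chooses $f_1,\dots,f_q\in\mathcal H$ one after another. After choosing $f_l$, it receives the exact values $B[f_l](Z_1),\dots,B[f_l](Z_n)$. Each choice may depend measurably on the sample, on earlier answers and on external randomness. The output $\hat B$ can be any bounded operator. The minimax error is
$$R_q=\inf\Big\{r:\ \text{some $q$-path estimator has }\inf_{B\in\mathcal B(\delta)}P(\|\hat B-B\|_{op}\le r)\ge\tfrac23\Big\}.$$
Limits are taken as $n\to\infty$ with $d$ and $q$ fixed. Constants $C$ do not depend on $n$. We write
$$L=\log(1/\delta),\qquad J=2L/\log L .$$

## 3 Number of derivative paths

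### 3.1 Kernel representation

We use two descriptions of $B_\mu$. Complex functions are regarded as elements of the complexification of $\mathcal H$, which leaves operator norms unchanged.

**Frequencies.** Let $\Lambda=\mathbb Z^d$ for $k_P$ and $\Lambda=\mathbb R^d$ for $k_G$. Define
$$g_\xi(z)=e^{-|\xi|^2/4}e^{\mathrm i\xi\cdot z},\qquad\omega(\xi)=e^{-|\xi|^2/8}\int e^{\mathrm i\xi\cdot z}d\mu(z),\qquad\|\omega\|_\infty=\sup_{\xi\in\Lambda}|\omega(\xi)|.$$
The parallelogram law gives
$$\int g_\xi g_{\xi'}\,d\mu=\omega(\xi+\xi')\,e^{-|\xi-\xi'|^2/8}.\tag{2}$$
For $k_P$, the functions $g_j$, $j\in\mathbb Z^d$, form an orthonormal basis. For $k_G$, each $f\in\mathcal H$ equals $(2\pi)^{-d/4}\int c(\xi)g_\xi\,d\xi$ with $\|c\|_{L^2}=\|f\|$. In both cases, (2) and Young's inequality give
$$\|B_\mu\|_{op}\le C\|\omega\|_\infty .\tag{3}$$

**Moments.** For $k_G$, the functions $\phi_a(z)=e^{-|z|^2/2}z^a/\sqrt{a!}$, $a\in\mathbb N_0^d$, form an orthonormal basis [11]. For a multi-index, $|a|$ denotes the sum of its entries. We have
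$$\langle B_\mu\phi_a,\phi_b\rangle=\nu(a+b)\sqrt{p(a,b)},\tag{4}$$
where
$$\nu(c)=\sqrt{\frac{2^{|c|}}{c!}}\int z^ce^{-|z|^2}d\mu,\qquad p(a,b)=\frac{(a+b)!}{2^{|a+b|}\,a!\,b!}.$$
For fixed $c$, the function $a\mapsto p(a,c-a)$ is the joint law of independent $\mathrm{Bin}(c_r,1/2)$ variables. It has at most $(|c|+1)^d$ atoms. Also, the entries with $a+b=c$ lie in distinct rows and columns. Hence the operator $H(\nu)$ with matrix (4) satisfies, for any summable $\nu$,
$$\sup_c\,(|c|+1)^{-d/2}|\nu(c)|\le\|H(\nu)\|_{op}\le\sum_c|\nu(c)|.\tag{5}$$
If $\nu$ comes from $\mu$, then $|\nu(c)|\le\|\mu\|(2d\pi^2)^{|c|/2}/\sqrt{|c|!}$, because $|c|!\le d^{|c|}c!$. Stirling's formula gives, for fixed $\lambda>0$,
$$C^J=\delta^{-o(1)},\qquad\sqrt{\lfloor\lambda J\rfloor!}=\delta^{-\lambda+o(1)},\qquad\sum_{|c|>\lambda J}|\nu(c)|\le\|\mu\|\,\delta^{\lambda-o(1)}.\tag{6}$$

### 3.2 Operator estimation

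All our upper bounds are attained by estimators of the form (1). Fix nonrandom paths $f_1,\dots,f_q$, discard any that vanish, and scale the others to norm one. Let $K$ be the Gram matrix of the sample and $K^+$ its pseudoinverse. Put $F_l=(f_l(Z_i))_i$ and $Y_l=(B[f_l](Z_i))_i$. With $\circ$ for the entrywise product, choose the weights by the convex program
$$\hat W\in\arg\min_{\|W\|_1\le2}\ \max_l\ (Y_l-K[F_l\circ W])^TK^+(Y_l-K[F_l\circ W]).\tag{7}$$
Let $\hat B$ be the operator (1) with these weights. Its error is governed by
$$\Delta=\sup\{\|B_\mu\|_{op}:\ \|\mu\|\le1,\ \|B_\mu f_l\|\le\delta\|f_l\|\text{ for all }l\}.\tag{8}$$
We call a measure *feasible* if it meets the constraints in (8).

**Lemma 1.** *Under Assumption 1, with probability tending to one, $\|\hat B-B\|_{op}\le2\delta+5\Delta$ for all $B\in\mathcal B(\delta)$.*

### 3.3 Theory of path selection

For $t\in[1/2,1]$, define
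$$\kappa(t)=\frac1{1+(2t-1)^2},\qquad D(t)=t\log(2t)+(1-t)\log(2-2t),$$
with $0\log0=0$. For $t>1/2$ we have $\kappa(t)<1$ and $D(t)>0$.

**Theorem 1.** *Let Assumption 1 hold, let $1\le q<2^d$, and put $t=q^{-1/d}$. Then*
$$R_q\ge\delta^{\kappa(t)+o(1)}\quad\text{for }k_P,\qquad R_q\ge\delta\exp\Big\{(D(t)-o(1))\frac{L}{\log L}\Big\}\quad\text{for }k_G .$$
*Moreover, $R_q\ge\delta/C$ for every fixed $q$. These bounds persist if the estimator receives the whole functions $B[f_l]$ and knows that $B$ is self-adjoint.*

The reason can be read from (2). A frequency $\xi$ of the weight acts mainly between input and output frequencies of size $|\xi|/2$. The weights with frequencies up to $M$ are thus seen through about $2^{-d}$ times as many output coordinates. With fewer than $2^d$ paths, some weight escapes all these coordinates, and the remainder can erase its effect on the others.

The next theorem matches the lower bound at both ends.

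**Theorem 2.** *Let Assumption 1 hold.*

*(i) For both kernels, $R_{2^d}\le C\delta L^{3d/2}$.*

*(ii) For $k_P$, $R_1\le C\delta^{1/2}$. For $k_G$, $R_1\le\delta\exp\{(\log2+o(1))L/\log L\}$.*

Since $\kappa(1)=1/2$ and $D(1)=\log2$, the leading exponents in (ii) are exact. The two theorems together show that $R_q/\delta$ is bounded by a power of $\log n$ if and only if $q\ge2^d$.

The paths in (i) are truncations of the theta functions
$$\vartheta_\sigma=\sum_{j\in\sigma+2\mathbb Z^d}g_j,\qquad\sigma\in\{0,1\}^d.\tag{9}$$
The path in (ii) is $1$ for $k_P$ and $\phi_0$ for $k_G$, and the resulting estimator does not depend on $\alpha$. If $B=B_\mu$ exactly with $\|\mu\|\le1$, its error is therefore smaller in probability than every power of $n$.

Between the two ends, the periodic lower bound is sharp as the dimension grows.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold with $k=k_P$ and $d\ge3$, and let $1\le q\le2^d$. Then, for all large $n$,*
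$$R_q\le\delta^{\,\kappa(q^{-1/d})-C_0(\log d)/d}.$$

## 4 Numerical values

Table 1 evaluates the bounds for $k_P$ at $\delta=n^{-1/2}$, the remainder allowed in [6]. An entry $e$ means $R_q\ge n^{-e-o(1)}$. The entries come from Theorem 1, not from simulation.

| | $q=1$ | $q=2$ | $q=4$ | $q=8$ | $q=32$ | $q=1024$ |
|---|---|---|---|---|---|---|
| $d=1$ | **0.250** | **0.500** | **0.500** | **0.500** | **0.500** | **0.500** |
| $d=2$ | **0.250** | 0.427 | **0.500** | **0.500** | **0.500** | **0.500** |
| $d=3$ | **0.250** | 0.372 | 0.468 | **0.500** | **0.500** | **0.500** |
| $d=5$ | **0.250** | 0.323 | 0.395 | 0.454 | **0.500** | **0.500** |
| $d=10$ | **0.250** | 0.286 | 0.323 | 0.360 | 0.427 | **0.500** |

Table 1: Rounded exponents. Bold entries are attained, by Theorem 2.

## 5 Conclusion

For the two Gaussian kernels, weights fitted along one path do not transfer stably to other paths. Stability up to logarithms requires $2^d$ paths, and theta functions supply them. This depends on the kernel. If $\mathcal H$ contains $1$ and satisfies $\|fg\|\le C\|f\|\|g\|$, as a Sobolev RKHS on the cube does, then the identity $\int fg\,d\mu=\langle B_\mu1,fg\rangle$ gives $\Delta\le C\delta$ with one path.

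We have not determined the exact exponent for fixed $d$ and $1<q<2^d$, or the best power of $L$ at $q=2^d$. Our results concern uniform estimation of the operator, and they do not give a lower bound for estimation of $\theta$.

## A Proof of Lemma 1

Let $h=\sup_{z\in\mathcal Z}\min_i|z-Z_i|$. Partition $\mathcal Z$ into $O(\sqrt n)$ equal cubes of diameter at most $n^{-1/(2d)}$. A union bound shows that each cube contains an observation with probability tending to one. We work on this event, so $h\le n^{-1/(2d)}$.

We use local polynomial reproduction [13, Theorem 3.14]. For each degree $r$, all small $h$ and each $z\in\mathcal Z$, there are numbers $u_i$ such that $\sum|u_i|\le2$, $u_i=0$ when $|z-Z_i|>Ch$, and $\sum u_iP(Z_i)=P(z)$ for every polynomial $P$ of degree at most $r$.

Choose $r+1>2d\alpha$. Taylor's formula for the smooth maps $z\mapsto k_z$ and $z\mapsto k_z\otimes k_z$ gives, uniformly in $z$,
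$$\Big\|k_z-\sum u_ik_{Z_i}\Big\|+\Big\|k_z\otimes k_z-\sum u_i\,k_{Z_i}\otimes k_{Z_i}\Big\|_{op}\le Ch^{r+1}=o(\delta).\tag{10}$$
The operators (1) with $\|W\|_1\le2$ form a compact, convex, symmetric set. By (10) and convexity, every $B_\mu$ with $\|\mu\|\le1$ is within $\delta$ of this set for large $n$. Hence each $B\in\mathcal B(\delta)$ has a measure $\mu^*$ on the sample with $\|\mu^*\|\le2$ and $\|B-B_{\mu^*}\|_{op}\le2\delta$.

Let $P_n$ project onto the span of the $k_{Z_i}$. For the measure $\mu$ with weights $W$, the objective in (7) equals $\max_l\|P_n(B-B_\mu)f_l\|^2$. Its minimum is therefore at most $4\delta^2$.

Write $\hat B=B_{\hat\mu}$ and $\mu'=\hat\mu-\mu^*$. Then $\|\mu'\|\le4$ and $\|P_nB_{\mu'}f_l\|\le4\delta$. By (10),
$$\|(I-P_n)B_{\mu'}\|_{op}\le4\sup_z\|k_z\|\,\|(I-P_n)k_z\|\le\delta$$
for large $n$. Thus $\mu'/5$ is feasible, and $\|\hat B-B\|_{op}\le5\Delta+2\delta$. ∎

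## B Proof of Theorem 1

The first lemma removes adaptivity and randomization. The second reduces the problem to a dimension count. Both allow the estimator to see whole functions, and both use only self-adjoint operators.

**Lemma 2.** *Let $S$ be a Euclidean space of dimension $N$. Let $s\mapsto B(s)$ be a linear map into the self-adjoint operators, with $B(s)\in\mathcal B(\delta)$ for $|s|\le1$. Suppose that for any $f_1,\dots,f_q\in\mathcal H$ there is an $s$ with $|s|\le1$, $B(s)f_l=0$ for all $l$, and $\|B(s)\|_{op}\ge\epsilon>0$. Then $R_q\ge\epsilon/(5\sqrt N)$.*

*Proof.* Let $X$ be standard Gaussian in $S$, independent of everything else, and take $B=B(X)/(3\sqrt N)$. By Markov's inequality, $B\in\mathcal B(\delta)$ with probability at least $8/9$. Condition on the sample and on the external randomness.

Put $S_l=\{s:B(s)f_1=\dots=B(s)f_l=0\}$. Given the first $l$ answers, the component of $X$ in $S_l^\perp$ is known, and the component in $S_l$ is standard Gaussian. This follows by induction: those answers fix $f_{l+1}$, and the next answer reveals exactly the component in $S_l\cap S_{l+1}^\perp$.

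Given all answers, $\hat B$ is fixed, and $S_q$ contains a unit vector $s$ with $\|B(s)\|_{op}\ge\epsilon$. Condition also on the component of $X$ orthogonal to $s$. The values of the standard normal variable $\langle X,s\rangle$ for which $\|\hat B-B\|_{op}\le r$ form a set of diameter at most $6r\sqrt N/\epsilon$. For $r=\epsilon/(5\sqrt N)$, this set has probability at most $1.2/\sqrt{2\pi}<1/2$.

If $R_q<r$, some estimator would succeed with probability at least $(8/9)(2/3)>1/2$, a contradiction. ∎

To obtain $R_q\ge\delta/C$, let $S$ be the self-adjoint operators on a subspace of dimension $q+1$, with norm $\|\cdot\|_{HS}/\delta$, where $HS$ denotes the Hilbert–Schmidt norm. That subspace contains a unit vector $u$ orthogonal to all the $f_l$. Apply Lemma 2 with $s=\delta\,u\otimes u$.

Below, $P_U$ is the orthogonal projection onto $U$, and operators on a subspace are extended by zero.

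**Lemma 3.** *Let $U\subset V\subset\mathcal H$ be subspaces with $v=\dim V<\infty$. Let $\mathcal T$ be a linear space of self-adjoint operators on $V$, and let $0<\beta\le1/4$. Suppose that*

*(a) $\dim\mathcal T>q\dim U$;*

*(b) $\|(I-P_U)T\|_{op}\le\beta\|T\|_{op}$ for all $T\in\mathcal T$;*

*(c) every $T\in\mathcal T$ with $\|T\|_{op}\le\delta/\beta$ belongs to $\mathcal B(\delta/2)$.*

*Then $R_q\ge\delta/(100\beta v^{3/2})$.*

*Proof.* Let $S$ consist of the pairs $(T,E)$ with $T\in\mathcal T$ and $E$ self-adjoint on $V$. Put
$$B(T,E)=T+E,\qquad|(T,E)|^2=(\beta/\delta)^2\|T\|_{HS}^2+(2/\delta)^2\|E\|_{HS}^2 .$$
Then $\dim S\le2v^2$. By (c), the unit ball is mapped into $\mathcal B(\delta)$.

Given $f_1,\dots,f_q$, let $Q$ project onto the span of the $P_Vf_l$. By (a), there is $T\in\mathcal T$ with $P_UTQ=0$ and $\|T\|_{op}=\epsilon:=\delta/(5\beta\sqrt v)$. By (b), $\|TQ\|_{op}\le\beta\epsilon$. Put
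$$E=(I-Q)T(I-Q)-T=-TQ-QT(I-Q).$$
Then $\|E\|_{op}\le2\beta\epsilon$. Hence $\|T+E\|_{op}\ge\epsilon/2$ and $|(T,E)|^2\le17v(\beta\epsilon/\delta)^2\le1$. Also $(T+E)f_l=0$, because $(I-Q)f_l\in V^\perp$. Lemma 2 gives the claim. ∎

For the rest of the proof, fix $\tau\in(1/2,t)$, so that $\tau^{-d}>q$.

**The periodic kernel.** Put $\gamma=2\tau-1$, and define $M$ by $(1+\gamma^2)M^2/8=L$. Let $V$ and $U$ be the real trigonometric polynomials with frequencies $|j|\le2M$ and $|j|\le\tau M$, respectively. Let $\mathcal T$ consist of the operators $T=P_VB_\mu P_V$, where $d\mu=w\,dz$ and $w$ is a real trigonometric polynomial with frequencies $|\xi|\le M$.

Since $\bar g_j=g_{-j}$, formula (2) gives the matrix of $T$ up to reflection of the row index. Each $\xi\in\mathbb Z^d$ with $|\xi|\le M$ is a sum $j+j'$ with $j-j'\in\{0,1\}^d$. For large $n$ we have $|j|,|j'|\le2M$, so
$$\|T\|_{op}\ge e^{-d/8}\|\omega\|_\infty .\tag{11}$$
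In particular, $w\mapsto T$ is injective. Thus $\dim\mathcal T/\dim U\to\tau^{-d}$, which proves (a).

If $|j|>\tau M$ and $\omega(j+j')\ne0$, then $|j-j'|\ge2|j|-|j+j'|\ge\gamma M$. Bounding the operator norm by $v$ times the largest entry and using (11), we obtain (b) with
$$\beta=v\,e^{d/8}e^{-\gamma^2M^2/8}\to0.$$

If $\|T\|_{op}\le\delta/\beta$, then Fourier inversion and (11) give
$$\|\mu\|\le(2\pi)^d\sup|w|\le v\,e^{M^2/8}\|\omega\|_\infty\le\delta e^{(1+\gamma^2)M^2/8}=1 .$$
Since $M^2\ge4L$, we also have
$$\|B_\mu-T\|_{op}\le2\sup_z\|k_z\|\,\|(I-P_V)k_z\|\le C\Big(\sum_{|j|>2M}e^{-|j|^2/2}\Big)^{1/2}\le Ce^{-M^2/2}\le C\delta^2 .$$
This proves (c). As $v=O(L^{d/2})$ and $\delta e^{\gamma^2M^2/8}=\delta^{\kappa(\tau)}$, Lemma 3 gives $R_q\ge\delta^{\kappa(\tau)+o(1)}$. Let $\tau\uparrow t$.

**The ordinary kernel.** Fix $\lambda\in(0,1)$ and put $J'=\lfloor\lambda J\rfloor$. Let $V$ and $U$ be spanned by the $\phi_a$ with $|a|\le J'$ and $|a|\le\tau J'$, respectively. Let $\mathcal T$ consist of the operators $H(\nu)$ with $\nu$ real and supported on $|c|\le J'$. Again $\dim\mathcal T/\dim U\to\tau^{-d}$, so (a) holds.

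By (4) and the Chernoff bound,
$$\|(I-P_U)H(\nu)\|_{HS}^2=\sum_{|c|\le J'}\nu(c)^2\,P\{\mathrm{Bin}(|c|,\tfrac12)>\tau J'\}\le(J'+1)^d\,e^{-J'D(\tau)}\sup_c\nu(c)^2 .$$
Together with (5), this gives (b) with $\beta=(J'+1)^de^{-J'D(\tau)/2}\to0$.

To check (c), let $\|H(\nu)\|_{op}\le\delta/\beta$. Then $\sup|\nu|\le\delta^{1-o(1)}$ by (5) and (6). On polynomials of degree at most $2J$, define a linear functional by
$$\ell(z^c)=\sqrt{c!/2^{|c|}}\;\nu(c).$$
These values vanish for $|c|>J'$. By (6), they are all at most $\delta^{1-\lambda-o(1)}$ in absolute value.

Let $\psi_c$ be the orthonormal product Legendre polynomials on $\mathcal Z$. For $|c|\le2J$, their supremum norms and the sums of their absolute coefficients are at most $C^J$. Put
$$d\mu=e^{|z|^2}\sum_{|c|\le2J}\ell(\psi_c)\psi_c(z)\,dz .$$
Then $\|\mu\|\le\delta^{1-\lambda-o(1)}\le1$ for large $n$. The moment sequence of $\mu$ in (4) agrees with $\nu$ on $|c|\le2J$. By (5) and (6), $\|B_\mu-H(\nu)\|_{op}\le\delta^{2-o(1)}$, which proves (c).

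Lemma 3 now gives $\log(R_q/\delta)\ge J'D(\tau)/2-O(\log L)$. Let $\lambda\uparrow1$ and $\tau\uparrow t$. ∎

## C Proof of Theorem 2

By Lemma 1, it suffices to choose paths and bound $\|B_\mu\|_{op}$ for feasible $\mu$.

**Part (i).** Put $y_\sigma(\xi)=\int g_\xi\vartheta_\sigma\,d\mu$. For $j\in\mathbb Z^d$, let $[j]\in\{0,1\}^d$ be its residue modulo 2. We first show that, for all $\xi\in[-1,1]^d$,
$$\sup_{u\in\mathbb Z^d}|\omega(\xi+2u)|\le C\sum_{j\in\mathbb Z^d}|y_{[j]}(\xi+j)|.\tag{12}$$
Write the frequencies of $\vartheta_{[j]}$ as $2u-j$. By (2),
$$y_{[j]}(\xi+j)=\sum_{u\in\mathbb Z^d}A(j-u)\,\omega(\xi+2u),\qquad A(j)=e^{-|j+\xi/2|^2/2}.$$
Both sequences in this convolution are summable. So (12) follows if $A$ has a convolution inverse whose $\ell^\infty$ norm is bounded uniformly in $\xi$. Since $A$ is a tensor product, we need only treat one coordinate.

For $|b|\le1/2$, Jacobi's triple product [2, Theorem 2.8] reads
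$$\sum_{j\in\mathbb Z}e^{-(j+b)^2/2}\zeta^j=e^{-b^2/2}\prod_{r\ge1}(1-e^{-r})(1+e^{1/2-r-b}\zeta)(1+e^{1/2-r+b}\zeta^{-1}).$$
Set aside one factor with $r=1$ and coefficient $e^{|b|-1/2}\le1$. Its inverse is a one-sided geometric series with coefficients bounded by one.

The other nonconstant factors have coefficients at most $e^{-1/2}$, and the sum of these coefficients is bounded uniformly in $b$. By Neumann series, the remaining product has an inverse in $\ell^1(\mathbb Z)$ of uniformly bounded norm. The convolution of the two inverses is bounded uniformly in $b$. This proves (12).

Next we truncate (9). Put $\rho=4\sqrt L$. For $k_P$ and $\xi\in\Lambda$, let $\tilde g_\xi=g_\xi$. For $k_G$, let
$$\tilde g_\xi(z)=\pi^{-d/2}\int_{[-\rho,\rho]^d}e^{-|z-x|^2}e^{\mathrm i\xi\cdot x}\,dx .$$
The same expression with the integral over $\mathbb R^d$ equals $g_\xi(z)$. Moreover,
$$k_G(z,z')=(2/\pi)^{d/2}\int e^{-|z-x|^2}e^{-|z'-x|^2}dx,$$
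so convolution with $e^{-|x|^2}$ maps $L^2(\mathbb R^d)$ boundedly into $\mathcal H$. For both kernels, all $\xi\in\Lambda$ and large $n$, it follows that
$$\|\tilde g_\xi\|\le C\rho^{d/2},\qquad\sup_{\mathcal Z}|\tilde g_\xi-g_\xi|\le\delta^2 .$$

Our $2^d$ paths are
$$f_\sigma=\sum_{j\in\sigma+2\mathbb Z^d,\ |j|\le\rho}\tilde g_j .$$
They are real, because the index sets are symmetric. They satisfy $\|f_\sigma\|\le C\rho^{3d/2}$ and $\sup_{\mathcal Z}|f_\sigma-\vartheta_\sigma|\le\delta$. For feasible $\mu$ and $\xi\in\Lambda$, we get
$$|y_\sigma(\xi)|\le\|\tilde g_\xi\|\,\|B_\mu f_\sigma\|+C\delta\le C\delta\rho^{2d}.$$
We also have $|y_\sigma(\xi)|\le Ce^{-|\xi|^2/4}$, because $\|\mu\|\le1$.

Apply (12) with $\xi\in\Lambda\cap[-1,1]^d$. Use the first bound for the $O(\rho^d)$ terms with $|\xi+j|\le\rho$, and the second for the rest. This gives $\|\omega\|_\infty\le C\delta\rho^{3d}$. By (3), $\Delta\le C\delta L^{3d/2}$.

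**Part (ii).** For $k_P$, take $f_1=g_0=1$. By (2), a feasible measure satisfies $|\omega(\xi)|\le\delta e^{|\xi|^2/8}$ on $\Lambda$. It also satisfies $|\omega(\xi)|\le e^{-|\xi|^2/8}$. Multiplying the two bounds gives $\|\omega\|_\infty\le\delta^{1/2}$, and (3) applies.

For $k_G$, take $f_1=\phi_0$. By (4), a feasible measure satisfies $|\nu(c)|\le\delta2^{|c|/2}$. For each $\lambda>1$, (5) and (6) give
$$\Delta\le(\lambda J+1)^d\,2^{\lambda J/2}\delta+\delta^{\lambda-o(1)}.$$
Let $\lambda\downarrow1$. ∎

## D Proof of Theorem 3

We construct paths for which each relevant frequency of $\mu$ dominates one output coordinate. The geometry is supplied by the next lemma.

**Lemma 4.** *Let $d\ge3$, $\tau\in[1/2,1)$ and $\gamma=2\tau-1+3/d$. There are at most $C_1\tau^{-d}d^2\log d$ finite sets $S_l\subset\mathbb R^d$, with $C_1\ge1$ absolute, that have the following property. For every $|x|\le1$ there are $l$ and $s\in S_l$ such that*
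$$|x-2s|<\gamma,\qquad|x-2s|<|x-s-s'|\quad\text{for all }s'\in S_l\setminus\{s\}.\tag{13}$$

*Proof.* Put $\varepsilon=1/d$ and $\varepsilon'=(\varepsilon+2\varepsilon^2)/\tau$. For unit vectors $u,v$, let $y(u,v)$ be the unit vector in the direction of $u-(1-\tau)v$. The latter vector has length at least $\tau$, and projection onto the ball of radius $\tau$ is 1-Lipschitz. Hence
$$|y(u,v)-y(u',v)|\le|u-u'|/\tau,\qquad y(v,v)=v.\tag{14}$$

Let $\mathcal V$ be a finite set of unit vectors. Say that $v\in\mathcal V$ *serves* $u$ if $|u-v|<2\varepsilon$ and $v$ is the unique point of $\mathcal V$ nearest to $y(u,v)$. In that case, for $v'\in\mathcal V\setminus\{v\}$,
$$(u-(1-\tau)v)\cdot(v-v')>0,\qquad\text{and hence}\qquad u\cdot(v-v')>0.\tag{15}$$
In particular, at most one point serves $u$.

Let $G(r)$ be the probability that a uniform unit vector lies within distance $r$ of a given one. Its derivative on $(0,2)$ is proportional to $r^{d-2}(1-r^2/4)^{(d-3)/2}$, so $G(r)/r^{d-1}$ is nonincreasing. Also $G(\varepsilon')\le1/2$, since $\varepsilon'\le10/9<\sqrt2$.

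Draw $\mathcal V=\{v_1,\dots,v_N\}$ independently and uniformly, with $N=\lceil1/G(\varepsilon')\rceil$. Fix a unit vector $u_0$. Let $\mathcal E_i$ be the event that
$$|v_i-u_0|\le\varepsilon\quad\text{and}\quad|v_{i'}-y(u_0,v_i)|>\varepsilon'\ \text{ for all }i'\ne i.$$
On $\mathcal E_i$, for every unit vector $u$ with $|u-u_0|\le\varepsilon^2$, (14) gives
$$|y(u,v_i)-v_i|\le(\varepsilon+\varepsilon^2)/\tau<|y(u,v_i)-v_{i'}|.$$
Thus $v_i$ serves all such $u$. The events $\mathcal E_i$ are therefore disjoint, and their union has probability
$$NG(\varepsilon)(1-G(\varepsilon'))^{N-1}\ge\frac{G(\varepsilon)}{4G(\varepsilon')}\ge\frac14\Big(\frac{\tau}{1+2/d}\Big)^{d-1}\ge\frac{\tau^d}{30}.$$
The sphere has an $\varepsilon^2$-net with at most $(3d^2)^d$ points. Take $\lceil31\tau^{-d}d\log(3d^2)\rceil$ independent copies of $\mathcal V$. By a union bound over the net, with positive probability every unit vector is served in some copy. Fix such copies.

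The sets $S_l$ are $\{0\}$ and the sets $(1-\tau)r_0\mathcal V$, for every copy $\mathcal V$ and every $r_0\in\{1/d,2/d,\dots,1\}$. If $|x|<\varepsilon$, use $\{0\}$. Otherwise write $x=ru$ with $|u|=1$ and $r_0\le r<r_0+\varepsilon$. Let $v$ serve $u$, and put $s=(1-\tau)r_0v$. Then
$$|x-2s|\le(r-r_0)+r_0|u-v|+r_0(2\tau-1)<\gamma .$$
For $s'=(1-\tau)r_0v'$ with $v'\ne v$, (15) gives
$$|x-s-s'|^2-|x-2s|^2=2(1-\tau)r_0\,\big[(r-r_0)u+r_0(u-(1-\tau)v)\big]\cdot(v-v')>0 .$$
This proves (13). ∎

Take the sets of Lemma 4. The inequalities (13) are strict and the unit ball is compact. So there is $\eta_0>0$ such that, for each $x$, the pair $(l,s)$ can be chosen to satisfy also $|x-s-s'|^2\ge|x-2s|^2+\eta_0$ for all $s'\in S_l\setminus\{s\}$.

Define $M$ by $(1+\gamma^2)M^2/8=L$, and let $j_s$ be an integer point nearest to $Ms$. As paths, use the real and imaginary parts of
$$h_l=\sum_{s\in S_l}g_{j_s}.$$
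Their norms are bounded independently of $n$. Hence every feasible $\mu$ satisfies $|\int g_jh_l\,d\mu|\le C\delta$ for all $j\in\mathbb Z^d$.

Let $\xi\in\mathbb Z^d$ with $|\xi|\le M$, and choose $(l,s)$ for $x=\xi/M$. By (2),
$$\int g_{\xi-j_s}h_l\,d\mu=\sum_{s'\in S_l}\omega(\xi-j_s+j_{s'})\,e^{-|\xi-j_s-j_{s'}|^2/8}.$$
Here $|\xi-j_s-j_{s'}|^2=M^2|x-s-s'|^2+O(M)$. Isolating the term $s'=s$ gives
$$|\omega(\xi)|\le C\delta e^{\gamma^2M^2/8+CM}+Ce^{-\eta_0M^2/8+CM}\|\omega\|_\infty .$$
The last coefficient is at most $1/2$ for large $n$. For $|\xi|>M$ we have $|\omega(\xi)|\le e^{-M^2/8}$. Since $\delta e^{\gamma^2M^2/8}=e^{-M^2/8}$, we conclude that $\|\omega\|_\infty\le Ce^{-M^2/8+CM}$.

Put $A_d=2C_1d^2\log d$. By (3) and Lemma 1,
$$R_q\le\delta^{1/(1+\gamma^2)-o(1)}\qquad\text{whenever }q\ge A_d\tau^{-d}.\tag{16}$$

Finally, let $t=q^{-1/d}$ and $\tau=tA_d^{1/d}$. Then $0\le\tau-t\le A_d^{1/d}-1$, which is at most an absolute constant times $(\log d)/d$. If $\tau<1$, apply (16). If $\tau\ge1$, then $1-t\le\tau-t$, and we use one path and Theorem 2(ii), whose exponent is $\kappa(1)$. The function $\gamma\mapsto1/(1+\gamma^2)$ is 1-Lipschitz, so in both cases the exponent is within an absolute constant times $(\log d)/d$ of $\kappa(t)$. ∎

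## References

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

[2] G. E. Andrews. *The Theory of Partitions*. Addison-Wesley, 1976.

[3] E. Gallmeier and S. E. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513, 2026.

[4] K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[5] D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. arXiv:2212.09841, 2022.

[6] M. Imaizumi. Efficient estimation for semiparametric models by reproducing kernel Hilbert space. Preliminary manuscript, University of Tokyo, 2014.

[7] S. Janson, J. Peetre, and R. Rochberg. Hankel forms and the Fock space. *Revista Matemática Iberoamericana*, 3:61–138, 1987.

[8] C. Musco and I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

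[9] G. E. Pfander and D. F. Walnut. Sampling and reconstruction of operators. *IEEE Transactions on Information Theory*, 62:435–458, 2016.

[10] C. A. Rogers. A note on coverings. *Mathematika*, 4:1–6, 1957.

[11] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[12] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[13] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
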